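# A Short Proof of the Sample Complexity Bounds for Networked Threshold Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Adiga, Kuhlman, Marathe, Ravi and Vullikanti (2019) showed that threshold dynamical systems on any known $n$-node graph have VC dimension at least $\lfloor n/4\rfloor$, so that learning them takes $\Omega(n)$ examples. We prove the bound $n$ in a few lines: number the nodes arbitrarily, direct every edge upward, and take the set reachable from each node. The value $n$ also follows from a depth-first construction of Qiu et al. (2024a), but our argument needs no graph search, decomposition or auxiliary lemma. We add short proofs that the VC dimension is at most $2n$ and that proper learning is intractable unless **NP** = **RP**.

## 1. Introduction

The spread of a behavior through a population is often modeled by giving each individual a threshold and letting the individual act when enough contacts do (Granovetter, 1978). In a **synchronous dynamical system** (SyDS) with **threshold functions**, the individuals are the nodes of a graph, and all of them apply this rule simultaneously. Even when the graph is known, the thresholds usually have to be inferred from data.

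Adiga et al. (2019) studied this task in the probably approximately correct (PAC) model of Valiant (1984). The learner sees pairs of global states, each labeled according to whether the system moves from the first to the second in one step. Their main result determines the sample complexity $\mathcal M(\epsilon,\delta)$ up to a logarithmic factor on every graph. The upper bound is a count of the hypotheses. The substance is the lower bound, their Theorem 2: on every graph with $n$ nodes the Vapnik–Chervonenkis (VC) dimension is at least $\lfloor n/4\rfloor$, and so $\mathcal M(\epsilon,\delta)=\Omega(n)$ for fixed $\epsilon$ and $\delta$. The purpose of this note is to simplify the proof of that theorem.

**Summary of results.** Throughout, $n\ge1$ and $\epsilon,\delta\in(0,\frac12)$.

1. **Lower bound (main result).** On every graph, the VC dimension is at least $n$ and $\mathcal M(\epsilon,\delta)\ge(1-2\epsilon)n$ (Theorem 2). The proof starts from the definitions and uses no other result, from this note or elsewhere.

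2. **Upper bounds.** The VC dimension is always at most $2n$ (Theorem 1), which removes the logarithmic gap in the sample complexity (Corollary 1). It equals $n$ on edgeless graphs (Theorem 3), so the bound $n$ is the best one valid for all graphs.

3. **Hardness of learning.** The intractability theorem of Adiga et al. (2019, Theorem 4) follows from a direct encoding of 3SAT on a graph without edges (Theorem 4).

**Related work.** The original proof of the lower bound has three parts. One lemma builds a shattered set from an independent set. A second builds one from node-disjoint paths, and its verification is left to a technical report. A greedy decomposition then shows that one of the two constructions is large enough.

The closest work, and the simplest earlier route known to us, is that of Qiu et al. (2024a). They treat the prediction of successors as a multiclass problem and show that its Natarajan dimension equals the number of unknown thresholds. They define *canonical sets* of configurations, prove that a set is shattered exactly when it is canonical, and construct a canonical set by depth-first search (Definition 4.2, Lemma 4.4 and Theorem 4.5 of the arXiv version). Pairing each of their configurations with one of its two designated successors gives a shattered set in the present model. The value $n$ is therefore due to them.

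Our contribution is the proof. Reachability sets work for *any* numbering of the nodes, so the search algorithm, its analysis and the structure of depth-first trees all drop out. The thresholds and successors have closed forms, so no characterization of shattered sets is needed either.

For PAC learning of stochastic influence models, see Narasimhan et al. (2015). For the case of an unknown graph, see Qiu et al. (2024b) and Chistikov et al. (2026).

## 2. Preliminaries

**The dynamical system model.** Let $G(V,E)$ be a simple undirected graph on $V=\{1,\dots,n\}$, with degrees $d(v)$ and average degree $d_{\rm avg}$. Each node is in state 0 or 1. We identify a **configuration** with the set $C\subseteq V$ of nodes in state 1. Write $\mathrm{score}(C,v)$ for the number of members of $C$ among $v$ and its neighbors.

**Threshold functions.** The hypothesis space $H$ consists of the integer vectors $t=(t_v)_{v\in V}$ with $0\le t_v\le d(v)+2$. Under $t$, the **successor** of $C$ is
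$$F_t(C)=\{v\in V:\ \mathrm{score}(C,v)\ge t_v\}.$$

**Positive and negative examples.** An **example** is a pair $(C,D)$ of configurations. The hypothesis $t$ labels it positive if $F_t(C)=D$, and negative otherwise.

**Some PAC model definitions.** A set of examples is **shattered** if each of its labelings is produced by some $t\in H$. The **VC dimension** $\Delta$ is the largest size of a shattered set.

A learner, possibly randomized, receives $m$ independent examples from an unknown distribution, labeled by an unknown target in $H$, and returns a classifier. The **error** of the classifier is the probability that it mislabels a fresh example. The **sample complexity** $\mathcal M(\epsilon,\delta)$ is the least $m$ for which some learner achieves error at most $\epsilon$ with probability at least $1-\delta$, for every target and distribution. A learner is **proper** if it returns a member of $H$. We do not require this in defining $\mathcal M$, so our lower bounds apply to proper and improper learners alike.

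We quote two general facts, neither of which is used for Theorem 2. First, up to rounding, returning any hypothesis that agrees with the sample gives (Haussler, 1988)
$$\mathcal M(\epsilon,\delta)\le\tfrac1\epsilon\big(\ln|H|+\ln(1/\delta)\big).\tag{1}$$
Second, for a class with at least three concepts, $\epsilon\le1/8$ and $\delta\le1/100$,
$$\mathcal M(\epsilon,\delta)=\Theta\big(\tfrac1\epsilon(\Delta+\ln(1/\delta))\big)\tag{2}$$
with absolute constants. The lower bound in (2) is due to Blumer et al. (1989) and Ehrenfeucht et al. (1989). The upper bound, which uses an improper learner, is due to Hanneke (2016).

## 3. Bounds on the Sample Complexity

**Upper bound.** Part (a) below is Theorem 1 of Adiga et al. (2019), included with their proof for completeness. Part (b) charges each example to a node, in the spirit of the "contested vertices" of Qiu et al. (2024a).

**Theorem 1.** *On every graph with $n$ nodes:*

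*(a) up to rounding, $\mathcal M(\epsilon,\delta)\le\frac1\epsilon\big(n\ln(d_{\rm avg}+3)+\ln(1/\delta)\big)$;*

*(b) $\Delta\le2n$.*

**Proof:** (a) The AM–GM inequality gives $|H|=\prod_v(d(v)+3)\le(d_{\rm avg}+3)^n$. Now apply (1).

(b) Let $S$ be shattered. For each $x=(C_x,D_x)\in S$, choose a hypothesis $t^x$ under which $x$ is the only negative example in $S$. Charge $x$ to a node at which $F_{t^x}(C_x)$ and $D_x$ differ.

Suppose that distinct examples $x$ and $y$ are charged to $v$. If $v$ lies in both $D_x$ and $D_y$, then
$$\mathrm{score}(C_x,v)<t^x_v\le\mathrm{score}(C_y,v).$$
If $v$ lies in neither, then
$$\mathrm{score}(C_x,v)\ge t^x_v>\mathrm{score}(C_y,v).$$
In either case, exchanging $x$ and $y$ gives a contradiction. So $v$ lies in exactly one of $D_x$ and $D_y$. It follows that each node is charged at most twice. □

**Lower bound.** We now prove the main result.

**Theorem 2.** *On every graph with $n$ nodes, $\Delta\ge n$. Moreover, $\mathcal M(\epsilon,\delta)\ge(1-2\epsilon)n$ for all $\epsilon,\delta\in(0,\frac12)$.*

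**Proof:** Direct each edge from its smaller end to its larger end, and let $d^+(v)$ be the out-degree of $v$. Let $R_u$ be the set of nodes reachable from $u$ by a directed path, including $u$ itself. These $n$ sets are distinct, since $\min R_u=u$. Given $A\subseteq V$, define $t\in H$ by
$$t_v=\begin{cases}d^+(v)+1&\text{if }v\in A,\\ d^+(v)+2&\text{if }v\notin A.\end{cases}$$
Consider any nodes $u$ and $v$.

- If $v\notin R_u$, then $R_u$ contains neither $v$ nor any in-neighbor of $v$. So $\mathrm{score}(R_u,v)\le d^+(v)$.
- If $v=u$, then $R_u$ contains $v$ and all its out-neighbors, but no in-neighbor, as those are smaller than $u$. So $\mathrm{score}(R_u,v)=d^+(v)+1$.
- If $v\in R_u\setminus\{u\}$, then $R_u$ contains $v$, all its out-neighbors, and the in-neighbor that precedes $v$ on a path from $u$. So $\mathrm{score}(R_u,v)\ge d^+(v)+2$.

Comparing these scores with the thresholds gives
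$$F_t(R_u)=\begin{cases}R_u&\text{if }u\in A,\\ R_u\setminus\{u\}&\text{if }u\notin A.\end{cases}\tag{3}$$
Thus $(R_u,R_u)$ is positive exactly when $u\in A$. Since $A$ was arbitrary, these $n$ examples are shattered.

The bound on $\mathcal M$ follows by the usual guessing argument. Use the uniform distribution on the $n$ examples, and choose $A$ uniformly at random. Given a labeled sample of size $m$ and the learner's output, at least $n-m$ examples are unseen, and their labels are independent fair bits. By symmetry, the output mislabels at least half of the unseen examples with probability at least $\frac12$. Hence, for some fixed $A$, the error is at least $(n-m)/(2n)$ with probability at least $\frac12>\delta$. A successful learner therefore needs $(n-m)/(2n)\le\epsilon$, that is, $m\ge(1-2\epsilon)n$. □

**Example:** Take the 4-cycle with edges $1\to2$, $1\to3$, $2\to4$ and $3\to4$. The out-degrees are $(2,1,1,0)$, so $A=\{1,3\}$ gives $t=(3,3,2,2)$.

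| $u$ | $R_u$ | scores at nodes $1,2,3,4$ | $F_t(R_u)$ | label of $(R_u,R_u)$ |
|---|---|---|---|---|
| 1 | $\{1,2,3,4\}$ | $3,3,3,3$ | $\{1,2,3,4\}$ | positive |
| 2 | $\{2,4\}$ | $1,2,1,2$ | $\{4\}$ | negative |
| 3 | $\{3,4\}$ | $1,1,2,2$ | $\{3,4\}$ | positive |
| 4 | $\{4\}$ | $0,1,1,1$ | $\emptyset$ | negative |

**Remark.** The same proof gives the full single-layer lower bound of Qiu et al. (2024a), in which only the thresholds on a set $V'\subseteq V$ are unknown. Apply the construction to the subgraph induced by $V'$. Equation (3) describes the successor inside $V'$, and the next states outside $V'$ do not depend on $A$. So each of the $|V'|$ configurations $R_u$ has one of two distinct successors, determined by whether $u\in A$. This is shattering in Natarajan's sense.

Depth-first search appears here as one particular numbering. If the nodes are numbered by finishing time, every edge points from a descendant to an ancestor, and $R_u$ is the search stack when $u$ is on top. The proof above shows that this extra structure plays no role.

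Theorems 1(b) and 2 give $n\le\Delta\le2n$. The thresholds $0,1,2$ at a single node already give three distinct concepts, so (2) applies.

**Corollary 1.** *For $\epsilon\le1/8$ and $\delta\le1/100$, we have $\mathcal M(\epsilon,\delta)=\Theta\big(\frac1\epsilon(n+\ln(1/\delta))\big)$, with constants independent of the graph.* □

**An exact value for edgeless graphs.** The bound $\Delta\ge n$ is attained for every $n$.

**Theorem 3.** *If $G$ has no edges, then $\Delta=n$.*

**Proof:** By Theorem 2, it suffices to rule out a shattered set $S$ with $|S|>n$. For $n=1$ there are only three hypotheses, too few to shatter two examples. So let $n\ge2$, and use the notation from the proof of Theorem 1(b).

Two examples $x,y$ are charged to the same node $v$, say with $v\in D_x\setminus D_y$. Some hypothesis labels both positive, so $\mathrm{score}(C_y,v)<\mathrm{score}(C_x,v)$. Let $z$ be a third example in $S$. If $v\in D_z$, then $\mathrm{score}(C_z,v)\ge t^x_v>\mathrm{score}(C_x,v)$. Otherwise, $\mathrm{score}(C_z,v)<t^y_v\le\mathrm{score}(C_y,v)$. Either way $v$ has three distinct scores, whereas an isolated node can only score 0 or 1. □

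## 4. Efficiency of Learning Algorithms

**Complexity of learning from positive and negative examples.** Adiga et al. (2019) derive their hardness theorem for proper learning from an **NP**-complete problem on fixed points (Adiga et al., 2017). One can instead start from 3SAT, because a negative example can express a clause directly. The last step, from consistency to learning, is the standard argument of Pitt and Valiant (1988) and is the same as in the original proof.

**Theorem 4.** *Unless* **NP** = **RP**, *threshold SyDSs have no proper PAC learner running in time polynomial in $n$, $1/\epsilon$ and $1/\delta$, even on edgeless graphs.*

**Proof:** Take a 3CNF formula with variable set $V$ and $k\ge1$ clauses, none containing both a variable and its negation. By repeating clauses, assume that $k+1$ is a power of two. Let $G$ be the edgeless graph on $V$. Form a list of $k+1$ labeled examples:

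- the positive example $(\emptyset,\emptyset)$;
- for each clause, the negative example $(C,D)$, where $C$ is the set of its variables and $D$ is the set of its negated variables.

A hypothesis $t$ agrees with the positive example exactly when $t\in\{1,2\}^V$. In that case $F_t(C)=C\cap X$, where $X=\{v:t_v=1\}$. Regard $X$ as the set of true variables. A clause is false exactly when $C\cap X=D$. So the hypotheses that agree with the whole list correspond to the satisfying assignments.

Run the supposed learner, up to its time bound, on uniform draws from the list, with $\epsilon=1/(k+2)$ and $\delta=1/3$. Accept if it returns a hypothesis that agrees with the whole list. An unsatisfiable formula is never accepted. For a satisfiable formula, the labels come from a target in $H$, so the output has error at most $\epsilon$ with probability at least $2/3$. Each listed example has probability at least $1/(k+1)>\epsilon$, so such an output agrees with all of them. Hence 3SAT is in **RP**. □

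## 5. Summary and Future Work

The linear lower bound for learning thresholds rests on one fact. In an acyclic orientation, the score of a reachability set at $v$ is below, equal to or above $d^+(v)+1$ according as $v$ is outside the set, its source, or another of its members. The resulting bound is exact for edgeless graphs and within a factor of two for all graphs. It would be interesting to determine the largest possible VC dimension on $n$ nodes, and to learn whether a similar explicit construction works for the multilayer systems of Qiu et al. (2024a).
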